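\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
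\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal errors for Bregman-Kaczmarz methods on Gaussian systems:\\ adaptive row access with subquadratic memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bregman-Kaczmarz methods minimize a strongly convex function subject to $\bA x=b$ while reading one row at a time. We determine the best accuracy of any method that chooses rows adaptively, may read them repeatedly, computes without restriction, and keeps $o(n^2)$ bits between reads. We take $\bA$ to be an $m\times n$ Gaussian matrix with $m/n\to\alpha\in(0,1)$ and $b$ to be a fixed sign vector. The objective is a sum of copies of an even, strongly convex function whose subdifferential grows at most linearly, such as $\lambda\|x\|_1+\frac12\|x\|_2^2$. For each fixed $k$, the optimal error after $km$ reads converges as $n\to\infty$ to a value given by a scalar delay equation. A cyclic method with $O(n\log n)$ bits comes arbitrarily close to it, so adaptive row selection gains nothing in this setting. For minimum norm solutions with fixed condition number $\kappa$ and accuracy $\varepsilon$, the number of reads must be of order $m\kappa\log(1/\varepsilon)$. This matches the restarted accelerated method of Tondji, Necoara and Lorenz. For sparse solutions we find the optimal linear rate and show that its exponent is $O(1/\lambda)$.
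\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:PB}
\hat x=\argmin_{x\in\RR^n} f(x)\quad\text{subject to}\quad \bA x=b,
\end{equation}
where $\bA\in\RR^{m\times n}$ has rows $a_j^\top$ and $f$ is strongly convex. The main examples are $f=\frac12\|\cdot\|_2^2$ and the nonsmooth function $f=\lambda\|\cdot\|_1+\frac12\|\cdot\|_2^2$, which produces sparse solutions. A Bregman-Kaczmarz method looks at one row, or one block of rows, per step and stores a few vectors. We measure its cost by the number of rows it reads, and call $m$ reads an epoch.

Tondji, Necoara and Lorenz~\cite{TNL} combined this method with acceleration and restart. For $f=\frac12\|\cdot\|_2^2$ their method RARBK reaches relative error $\varepsilon$ after $O(m\kappa\log(1/\varepsilon))$ reads, where $\kappa=\max_j\|a_j\|_2/\sigma_{\min}(\bA)$. In experiments with Gaussian matrices they also saw slow convergence for large $\lambda$. This raises two questions. Can another row-action method be substantially faster? Is the slowdown caused by the method or by the problem?

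One epoch is enough for a method that stores the matrix, so any obstruction must come from the memory limit. A method with random access has many ways to use a limited memory. It can keep sketches of $\bA$, return to selected rows, and let everything it has seen decide which row comes next. We account for all such strategies and answer both questions for Gaussian matrices with a right-hand side independent of the matrix.

\subsection{Related work}
The randomized Kaczmarz method and its sparse version were analyzed in \cite{SV,SL}. Greedy and adaptive row selection rules for Bregman projections are studied in \cite{YZWZ}.

Lower bounds of accelerated type are known when access to the data is restricted: for finite-sum oracles \cite{WS}, for distributed methods with a span condition \cite{AS}, and for matrix-vector products \cite{DEM,Sh}. They do not apply to a method that sees whole rows. Memory lower bounds for linear systems are known for one pass \cite{DKS} and for a stream of fresh Gaussian equations \cite{SSV,OAI}. There, no row can be read twice. Sharan, Sidford and Valiant \cite[Section 1.1]{SSV} asked what happens when $O(n)$ examples sit in read-only memory and each download is charged. They left open whether a memory limit has any nontrivial cost in that model, which is the model of this paper.

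Our proof uses several known ideas. Classifying inputs by the time segments that read them comes from lower bounds for branching programs \cite{Ajtai,BSSV}, and the induction over time resembles pointer chasing \cite{NW}. Hiding a small group of rows is a form of cell sampling \cite{PTW}. Playing a variance lower bound against a conserved second moment is related to the proof of the gap-Hamming bound \cite{CR}. The scalar equations and the correction term in our algorithm come from approximate message passing \cite{BM}, in particular from its incremental \cite{Mon} and sequential \cite{MKTZ} forms. Message passing is known to be optimal among generalized first order methods for certain estimation problems \cite{CMW}. We make no assumption on the form of the method.

\subsection{Contributions}
All results hold under Assumption~\ref{ass}: the matrix is Gaussian with $m/n\to\alpha\in(0,1)$, the vector $b$ is a fixed sign vector, and $f$ is a sum of copies of an even, strongly convex function whose subdifferential grows at most linearly. The number $k$ of epochs is fixed and $n\to\infty$.
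\begin{enumerate}
\item We define an explicit function $\cE(k)>0$ and prove that every method with $o(n^2)$ bits and $km$ adaptive row reads has $\frac1n\|x^{\rm out}-\hat x\|_2^2\ge\cE(k)-o(1)$ in probability. A cyclic method with $O(n\log n)$ bits comes arbitrarily close to this bound (Theorem~\ref{thm:main}).
\item For minimum norm solutions and $\alpha\ge\frac12$, relative squared error $\varepsilon$ requires $k\ge\frac\kappa8\log\frac1\varepsilon-1$ (Corollary~\ref{cor:min}). Thus the order of the RARBK bound is optimal in this class of methods. This also gives a gap of the kind sought in \cite{SSV}, for minimum norm and least squares problems.
\item For sparse solutions we compute the optimal exponent of linear convergence. It is at most $4\alpha^{-3/2}/\lambda$ per epoch, although the conditioning of $\bA$ does not depend on $\lambda$ (Corollary~\ref{cor:sparse}). Every method that samples rows independently and uniformly loses at least a factor two in this exponent.
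\end{enumerate}

\subsection{Outline}
Section~\ref{sec:basic} collects tools and defines $\cE$. Section~\ref{sec:methods} describes the class of methods and the cyclic algorithm. Section~\ref{sec:analysis} proves the main theorem. Section~\ref{sec:examples} treats the two main examples, and Section~\ref{sec:concl} lists what remains open.

\section{Notation and basic notions}\label{sec:basic}
We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ for the Euclidean and spectral norms. The componentwise product is $\odot$, and scalar functions act componentwise on vectors. The positive part of a number or of a symmetric matrix is $(\cdot)_+$. The variable $Z$ is standard normal, and $W_2$ is the quadratic Wasserstein distance. The symbols $o_P$ and $O_P$ refer to $n\to\infty$ with all other parameters fixed.

\begin{assumption}\label{ass}
We have $m/n\to\alpha\in(0,1)$. The vectors $g_j=\sqrt n\,a_j$ are independent standard Gaussians, and $b\in\{-1,1\}^m$ is deterministic. The objective is $f(x)=\sum_i f_0(x_i)$, where $f_0:\RR\to\RR$ is even and $1$-strongly convex, and $|t^*|\le C(1+|t|)$ for all $t^*\in\partial f_0(t)$.
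\end{assumption}
We put $\bG=\sqrt n\,\bA$ and $g_U=(g_j)_{j\in U}$.

\subsection{Basic notions}
The conjugate $f^*$ has a $1$-Lipschitz gradient. The dual function $\Psi(y)=f^*(\bA^\top y)-b^\top y$, with minimum $\hat\Psi$, satisfies \cite[Lemma 3.1]{TNL}
\begin{equation}\label{eq:gap}
\tfrac12\|\nabla f^*(\bA^\top y)-\hat x\|^2\le\Psi(y)-\hat\Psi .
\end{equation}
The extreme singular values of $\bA$ converge in probability to $1\pm\sqrt\alpha$, and each moment of $\|\bA\|$ is bounded.

For a law $\nu$ on a Euclidean space, $\KL(\nu)$ is its relative entropy with respect to the standard Gaussian. Suppose that $\nu$ is a law on $\RR^n$ with $\KL(\nu)<\infty$. Talagrand's inequality \cite{Tal} states that the Knothe-Rosenblatt map $T$ from $\nu$ to the standard Gaussian satisfies
\begin{equation}\label{eq:tal}
\textstyle\int\|T(g)-g\|^2\,d\nu(g)\le2\KL(\nu).
\end{equation}
This map is built from conditional distribution functions, so it depends measurably on parameters. If $\lambda_i$ are the eigenvalues of $\Cov(\nu)$, then $\KL(\nu)\ge\frac12\sum_i(\lambda_i-1-\log\lambda_i)\ge\frac14\sum_i(1-\lambda_i)_+^2$. Hence
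\begin{equation}\label{eq:cov}
\tr(\bI-\Cov(\nu))_+\le2\sqrt{n\KL(\nu)} .
\end{equation}
We use Gordon's inequality \cite{Gor} in the form of \cite[Theorem 3]{TOH}. For compact sets $X,Y$, continuous $F$, $c\in\RR$, and independent standard Gaussian vectors $h\in\RR^n$, $h'\in\RR^m$,
\begin{equation}\label{eq:gordon}
\Pr\Big[\min_{y\in Y}\max_{x\in X}y^\top\bG x+F(x,y)<c\Big]
\le2\Pr\Big[\min_{y\in Y}\max_{x\in X}\|y\|\scp hx+\|x\|\scp{h'}y+F(x,y)\le c\Big].
\end{equation}

\begin{lemma}\label{lm:BM}
Let $\beta$ be a standard Brownian motion in $\RR^n$, independent of a $\sigma$-field $\cF$, and let $t_0>0$ be a constant. All suprema are over $t\le t_0$, and all other objects are $\cF$-measurable.
\begin{enumerate}
\item[(a)] For a list of $N$ matrices with $0\preceq\bD\preceq\bI$,
$\EE\max_{\bD}\sup_t(\beta(t)^\top\bD\beta(t)-2t_0\tr\bD)_+\le4t_0(1+\log N)$.
\item[(b)] For $\|y\|\le1$ and $\sigma\in[0,1]^n$, we have $\sup_t|\scp y{\beta(t)}|=O_P(1)$ and $\sup_t\big|\|\sigma\odot\beta(t)\|^2-t\|\sigma\|^2\big|=O_P(\sqrt n)$.
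\item[(c)] Let the empirical law of $\eta_1,\dots,\eta_n\in\RR^s$ be $o_P(1)$-close in $W_2$ to a centered Gaussian law $\nu$ with bounded covariance. Then the empirical law of the pairs $(\eta_i,\beta_i(t))$ is $o_P(1)$-close to $\nu\otimes N(0,t)$, uniformly in $t\le t_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The submartingale $\exp(\beta(t)^\top\bD\beta(t)/4t_0)$ has final mean $\det(\bI-\bD/2)^{-1/2}\le e^{\tr\bD/2}$. Doob's inequality and a union bound give (a). Part (b) is Doob's $L^2$ inequality. For fixed $t$, part (c) is the law of large numbers. Uniformity follows by using a grid in $t$ and applying (b) to the increments.
\end{proof}

\subsection{The optimal error function}
For $\mu>0$ let $p=(\mathrm{id}+\mu\,\partial f_0)^{-1}$ be the proximal map of $\mu f_0$. It is odd, and $0\le p'\le1/(1+\mu)$ almost everywhere. We choose $\mu,v>0$ such that $\xi=\sqrt vZ$ satisfies
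\begin{equation}\label{eq:fix}
\EE\,p'(\xi)=\alpha,\qquad \EE\big[p(\xi)(\xi-p(\xi))\big]=1 .
\end{equation}
For $0\le q\le v$ define
\[
u(q,y)=\EE\,p(y+\sqrt{v-q}\,Z),\qquad \phi(q)=\EE\,u(q,\sqrt qZ)^2,\qquad \Phi(q)=\frac{1+\phi(q)}\alpha,\qquad\rho=\frac{\phi'(v)}\alpha .
\]
We write $u'$ for $\partial_yu$. It takes values in $[0,1]$ and is continuous for $q<v$. Let $Q$ and $\tilde Q$ solve
\begin{equation}\label{eq:delay}
Q(t)=\int_{(t-1)_+}^t\Phi(Q(s))\,ds,\qquad \tilde Q(t)=\int_0^te^{s-t}\,\Phi(\tilde Q(s))\,ds .
\end{equation}
The error functions for arbitrary row selection and for uniform sampling are
\[
\cE(k)=\phi(v)-\phi(Q(k)),\qquad\tilde\cE(k)=\phi(v)-\phi(\tilde Q(k)).
\]

\begin{lemma}\label{lm:scalar}
System \eqref{eq:fix} has a solution, and every solution has the following properties.
\begin{enumerate}
\item[(a)] The function $\phi$ is convex with $\phi(0)=0$ and $\phi'(q)=\EE\,u'(q,\sqrt qZ)^2\in[\alpha^2,1]$. Moreover $\rho<1$ and $\Phi(v)=v$.
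\item[(b)] The equations \eqref{eq:delay} have unique continuous solutions with values in $[0,v]$. They are nondecreasing, stay below $v$, and tend to $v$.
\item[(c)] As $k\to\infty$, $-\frac1k\log\cE(k)\to\Lambda$ and $-\frac1k\log\tilde\cE(k)\to1-\rho$, where $\Lambda>0$ solves $(e^\Lambda-1)/\Lambda=1/\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
For fixed $v$, the quantity $\EE p'(\xi)=\EE[\xi p(\xi)]/v$ decreases strictly and continuously from $1$ to $0$ as $\mu$ grows. So the first equation defines a continuous function $\mu(v)$. Since $\xi-p(\xi)\in\mu\,\partial f_0(p(\xi))$, linear growth gives $(1-\alpha)v\le C\mu(v)\cdot(v+\sqrt v)$. Thus $\mu(v)$ is bounded below for $v\ge1$. By strong convexity and Cauchy-Schwarz, the left side of the second equation lies between $\mu(v)\alpha^2v$ and $v$. It therefore equals $1$ for some $v$.

If $p_i$ are the normalized Hermite coefficients of $p(\sqrt v\,\cdot)$, then $\phi(q)=\sum_{i\ge1}p_i^2(q/v)^i$. This gives convexity and the formula for $\phi'$. In particular $\phi'(0)=\alpha^2$ and $\phi'(v)=\EE p'(\xi)^2\le\alpha/(1+\mu)$. By \eqref{eq:fix}, $\alpha v=1+\phi(v)$. This proves (a).

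Both right sides in \eqref{eq:delay} are $\rho$-contractions in the supremum norm that preserve nondecreasing functions with values in $[0,v]$. This gives existence, uniqueness and monotonicity. There is no first time at which the value $v$ is reached, because $\Phi<v$ before it. The limits are fixed points of $\Phi$, so they equal $v$.

Finally, $\cE$ is comparable to $y=v-Q$. For any $\rho'<\rho$ and all large $t$ we have $\rho'\int_{t-1}^ty\le y(t)\le\rho\int_{t-1}^ty$. The function $e^{-\Lambda t}$ satisfies the upper relation with equality, and there is a similar exponential for $\rho'$. Comparison at a first crossing time, followed by $\rho'\to\rho$, gives the exponent $\Lambda$. The second exponent follows from $\tilde Q'=\Phi(\tilde Q)-\tilde Q$.
\end{proof}

\section{Row-action methods and a cyclic Bregman-Kaczmarz method}\label{sec:methods}
\begin{definition}\label{def:method}
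A \emph{row-action method with $S$ bits and $T$ reads} has a state in $\{0,1\}^S$, initially zero. In step $\tau\le T$ it computes an index $j_\tau$ from the state, reads $a_{j_\tau}$, and computes a new state from the old one and this row. At the end it computes $x^{\rm out}\in\RR^n$ from the state. All these maps are arbitrary measurable functions. They may depend on $\tau$, $f$, $b$ and a random seed independent of $\bA$.
\end{definition}
The class contains finite precision implementations of the Kaczmarz method, the sparse Kaczmarz method, RARBK and conjugate gradients. It also contains greedy rules, which are charged for the rows they inspect, and methods that store $o(n)$ rows or a sketch with $o(n)$ columns at constant precision.

Algorithm~\ref{alg} will turn out to be optimal. It accumulates combinations of rows in a dual vector $\xi^s$ and updates the primal vector through a linearization of the smoothed proximal map $u$. Each block is tested against the change of the iterate since that block was last read. The scalars $q_s$ and $\psi_s$ do not depend on $\bA$. They track $\|\xi^s\|^2/n$ and $\|x^s\|^2/n$.

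\begin{algorithm}[ht]
\caption{Cyclic incremental Bregman-Kaczmarz method}\label{alg}
\begin{algorithmic}[1]
\STATE split the rows into $M$ blocks $\bA_{(i)}$ of sizes $m_i\in\{\lfloor m/M\rfloor,\lceil m/M\rceil\}$
\STATE set $x^s=\xi^s=0$ and $q_s=\psi_s=0$ for $s\le0$
\FOR{$s=1,2,\dots$}
\STATE choose $i\in[M]$ with $i\equiv s \pmod M$, and set $w=x^{s-1}-x^{s-M}$
\STATE $d=\frac nm\bA_{(i)}^\top\big(\one_{\{s\le M\}}b_{(i)}-\bA_{(i)}w\big)+\frac{m_i}m w$
\STATE $\xi^s=\xi^{s-1}+d$ \ and \ $x^s=x^{s-1}+u'(q_{s-1},\xi^{s-1})\odot d$
\STATE $\theta=\frac{m_i}{\alpha m}\big(\one_{\{s\le M\}}+\psi_{s-1}-\psi_{s-M}\big)$
\STATE $q_s=q_{s-1}+\theta$ \ and \ $\psi_s=\psi_{s-1}+\phi'(q_{s-1})\theta$
\ENDFOR
\end{algorithmic}
\end{algorithm}
The vector $d$ is accumulated one row at a time, with the rounding specified in Section~\ref{sec:segments}. All iterates are functions of the rounded vectors $d$. So a fixed number of iterations uses $O(n\log n)$ bits.

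\section{Complexity analysis}\label{sec:analysis}
We run a version of Algorithm~\ref{alg} alongside an arbitrary method, using the rows that the method happens to read. Its increments will be shown to behave like fresh Gaussian vectors, whatever the method remembers and however it selects rows. After the method stops, we continue with further sweeps until $\hat x$ is reached. The increments from these sweeps are nearly orthogonal to the method's output, which forces an error.

\subsection{Segments, patterns and messages}\label{sec:segments}
Fix a deterministic method with $S=o(n^2)$ bits, an integer $M$, and $\ell=\lceil m/M\rceil$. Cut the run into $s_0$ \emph{segments} of at most $\ell$ reads. We grant unlimited memory inside each segment, so repeated reads inside a segment can be dropped. Adding dummy reads if necessary, we may assume that the number of reads in each segment is deterministic. After segment $s_0$ we append $k'\ge1$ \emph{sweeps}. A sweep consists of $M$ segments that read the blocks of Algorithm~\ref{alg} in order. The numbers $M$, $s_0$, $k'$ and $r=s_0+k'M$ do not depend on $n$.

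Let $W_s$ be the set of rows read in segment $s$. The \emph{pattern} of row $j$ before segment $s$ is $\{t<s:j\in W_t\}$. For $e\subseteq[s-1]$, let $C_s(e)$ be the set of rows with pattern $e$, and let $I_{s,e}$ be the set of steps of segment $s$ that read such a row. We write
\[
(t,e')\to(s,e)\quad\text{if}\quad\max e<t<s\ \text{ and }\ e\cap e'=\emptyset ,
\]
where $\max\emptyset=0$. For $\tau\in I_{s,e}$ put $e_\tau=e$, $w_\tau=w_{s,e}$ and $g_\tau=g_{j_\tau}$. Define recursively
\begin{equation}\label{eq:msg}
\begin{aligned}
w_{s,e}&=\sum_{(t,e')\to(s,e)}\sigma_t\odot d_{t,e'},&
c_\tau&=\one_{\{e_\tau=\emptyset\}}b_{j_\tau}-\scp{a_{j_\tau}}{w_\tau},\\
d_{s,e}&=\frac1m\sum_{\tau\in I_{s,e}}\big(n\,c_\tau a_{j_\tau}+w_\tau\big),&
\sigma_s&=u'(q_{s-1},\xi^{s-1}),\\
\xi^s&=\sum_{t\le s}\sum_ed_{t,e},&
x^s&=\sum_{t\le s}\sum_e\sigma_t\odot d_{t,e},
\end{aligned}
\end{equation}
together with the scalars
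\[
\theta_{s,e}=\frac{|I_{s,e}|}{\alpha m}\Big(\one_{\{e=\emptyset\}}+\sum_{(t,e')\to(s,e)}\phi'(q_{t-1})\theta_{t,e'}\Big),\quad
q_s=\sum_{t\le s}\sum_e\theta_{t,e},\quad
\psi_s=\sum_{t\le s}\phi'(q_{t-1})(q_t-q_{t-1}).
\]
We call $d_{t,e'}$ a \emph{message}. A row receives it at its next read after segment $t$, unless that row was read in one of the segments in $e'\cup\{t\}$. For the cyclic order these definitions give Algorithm~\ref{alg}.

We round the messages as follows. After each term of $d_{s,e}$, project the partial sum onto the ball of radius $R_s\sqrt n$ and round its entries toward zero to multiples of $n^{-2}$. The constants $R_s$ can be chosen successively so that the projection is inactive when $\|\bA\|\le3$. Thus all messages and all $w_{s,e}$ have norm $O(\sqrt n)$, and the formula for $d_{s,e}$ holds up to $o_P(1)$.

The \emph{record} $\Pi_s$ consists of the sets $W_t$, the messages $d_{t,e}$, and the states at the ends of the segments, for $t\le s$. It takes at most $e^H$ values, where $H=o(n^2)$. The vectors $\sigma_s$ and $w_{s,e}$ are functions of $\Pi_{s-1}$. The record $\Pi_s$ is a function of $\Pi_{s-1}$ and the rows read in segment $s$.

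\begin{lemma}\label{lm:schedule}
Let $L_s(j)$ be the last segment up to $s$ that reads row $j$, and let $\epsilon_M=\frac{v\ell}{\alpha m}\big(1+\frac{r\ell}m\big)$. For all $s\le r$ we have $q_s\le Q(s\ell/m)<v$, $0\le\phi(q_s)-\psi_s\le v\ell/m$, and
\begin{equation}\label{eq:rec}
-\epsilon_M\le q_s-\frac1m\sum_{j\in W_1\cup\dots\cup W_s}\Phi\big(q_{L_s(j)-1}\big)\le0 .
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $s$. Convexity gives $\psi_t\le\phi(q_t)$ for $t<s$. A row receives each message at most once. So its total contribution to $q_s$ is at most $(1+\psi_{L_s(j)-1})/(\alpha m)\le\Phi(q_{L_s(j)-1})/m\le v/m$. This proves the upper bound in \eqref{eq:rec} and shows that $q_s-q_{s-1}\le v\ell/m$.

At most $\ell$ rows have the same value of $L_s(j)$. By the induction hypothesis and monotonicity, the sum in \eqref{eq:rec}, divided by $m$, is therefore at most the integral of $\Phi\circ Q$ over a subset of $[0,s\ell/m]$ of measure at most one. This integral is at most $Q(s\ell/m)$. Convexity also gives
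\[
0\le\phi(q_s)-\psi_s\le\sum_{t\le s}\big(\phi'(q_t)-\phi'(q_{t-1})\big)(q_t-q_{t-1})\le v\ell/m .
\]

For the lower bound in \eqref{eq:rec}, note that at most $(|e'|+1)\ell$ rows are excluded from receiving $d_{t,e'}$. Here $|e'|+1$ is at most the total number of reads of any row contributing to $\theta_{t,e'}$. There are at most $r\ell$ reads, and each row contributes at most $v/m$. So the exclusions decrease $\alpha q_s$ by at most $\sum_{t,e'}\theta_{t,e'}(|e'|+1)\ell/m\le vr\ell^2/m^2$. Replacing $\psi$ by $\phi$ costs at most a further $v\ell/m$.
\end{proof}

\subsection{What the record reveals about a row}
Let $\tau$ be a step of segment $s$, and let $R\subseteq[m]$ be a function of $\Pi_{s-1}$. Let $U_\tau(R)$ be the set of rows of $R$ not read in segment $s$ before step $\tau$. We hide these rows and reveal all others:
\[
\cF_\tau(R)=\sigma\big(\Pi_{s-1},\,U_\tau(R),\,g_{[m]\setminus U_\tau(R)}\big).
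\]
This is a filtration within the segment, and it becomes finer when $R$ shrinks. It determines $j_\tau$, $e_\tau$ and $w_\tau$.

Fix a partition of $[m]$ into $N$ \emph{groups} of size at most $\lceil m/N\rceil$, where $N\to\infty$ and $NH=o(n^2)$. If $j_\tau$ lies in the group $\Gamma$, put $\cG_\tau=\cF_\tau(C_s(e_\tau)\cap\Gamma)$. This is well defined, since $e_\tau$ and $\Gamma$ are $\cF_\tau([m])$-measurable. Let $\nu_\tau$ be the conditional law of $g_\tau$ given $\cG_\tau$, with mean $\mathsf m_\tau$ and second moment matrix $\Sigma_\tau$. Define its \emph{deficit} and \emph{excess} by
\[
\bD_\tau=(\bI-\Cov(\nu_\tau))_+,\qquad\bX_\tau=\mathsf m_\tau\mathsf m_\tau^\top+(\Cov(\nu_\tau)-\bI)_+ .
\]
Then
\begin{equation}\label{eq:DX}
\Sigma_\tau-\bI=\bX_\tau-\bD_\tau,\qquad0\preceq\bD_\tau\preceq\bI,\qquad\mathsf m_\tau\mathsf m_\tau^\top\preceq\bX_\tau\preceq\Sigma_\tau .
\end{equation}

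\begin{lemma}\label{lm:posterior}
\begin{enumerate}
\item[(a)] Let $R\subseteq C_s(e)$ and $U=U_\tau(R)$. The conditional law of $g_U$ given $\cF_\tau(R)$ is a function of $U$, of $\Pi_{\max e}$, and of the rows in $\bigcup_{t\in e}W_t\setminus U$. It is standard Gaussian if $e=\emptyset$.
\item[(b)] Summing over all steps, $\EE\sum_\tau\KL(\nu_\tau)=o(n^2)$ and $\EE\sum_\tau\tr\bD_\tau=o(n^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a value $\pi$ of $\Pi_{s-1}$. It specifies the sets $W_t$ and the records $\pi_t$ for $t<s$. Let $\chi_t$ be the indicator that segment $t$, started from $\pi_{t-1}$, reads exactly $W_t$ and produces $\pi_t$. This depends only on $g_{W_t}$, and $\one_{\{\Pi_{s-1}=\pi\}}=\prod_{t<s}\chi_t$. Whether segment $s$, started from $\pi$, leaves exactly $U$ unread in $R$ before step $\tau$ depends only on rows outside $U$. So the conditional law of $g_U$ is the Gaussian law conditioned on $\prod_{t\in e}\chi_t=1$, with the other rows held fixed. This proves (a).

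For (b), fix $s,e,\Gamma$ and let $R=C_s(e)\cap\Gamma$. At the start of segment $s$, the conditional law of $g_R$ has relative entropy $\log(1/P)$, where $P$ is the probability of the observed record given the rows outside $R$. Each value of the record contributes at most $1$ to $\EE[1/P]$, so $\EE\log(1/P)\le H$. By the chain rule, a read of a row in $R$ lowers the conditional expectation of the relative entropy of the hidden rows by $\KL(\nu_\tau)$. Other reads leave it unchanged. So the reads of $R$ in segment $s$ contribute at most $H$, and the total is at most $r2^rNH=o(n^2)$. The bound on the traces follows from \eqref{eq:cov} and Cauchy-Schwarz.
\end{proof}

\subsection{The messages are Gaussian}
The next lemma is the core of the proof. It asserts independence from all rows outside the given pattern classes, which is what allows the induction to continue.

\begin{lemma}\label{lm:gauss}
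Let $\cP$ be a set of subsets of $[s-1]$. Put $I=\bigcup_{e\in\cP}I_{s,e}$ and $\cN_\tau=\cF_\tau\big(\bigcup_{e\in\cP}C_s(e)\big)$, and let $\cN_0$ be the first member of this filtration. On an enlarged probability space there are a standard Brownian motion $\beta$ independent of $\cN_0$, a constant $t_0$, and a random time $V\le t_0$ such that
\begin{gather}
\EE\Big\|\sum_{e\in\cP}d_{s,e}-\beta(V)\Big\|^4=o(n^2),\qquad
V=\frac1{\alpha m}\sum_{\tau\in I}\Big(\one_{\{e_\tau=\emptyset\}}+\frac{\|w_\tau\|^2}n\Big)+o_P(1),\label{eq:BMapprox}\\
\sum_{\tau\in I}b_{j_\tau}c_\tau=\#\{\tau\in I:e_\tau=\emptyset\}+o_P(n).\label{eq:bc}
\end{gather}
\end{lemma}
\begin{proof}
We use induction on $s$. Step~1 derives the claim from the following two estimates, for every $e$:
\begin{gather}
\EE\sum_{\tau\in I_{s,e}}w_\tau^\top(\bD_\tau+\bX_\tau)w_\tau=o(n^2),\label{eq:H1}\\
\EE\sum_{\tau\in I_{s,e}}c_\tau^2\,\one_{\{|c_\tau|>L\}}=o(n)\quad\text{whenever }L=L(n)\to\infty.\label{eq:H2}
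\end{gather}
Step~2 derives these estimates from the construction of Step~1 in earlier segments.

\medskip\noindent\emph{Step 1: construction of $\beta$.}
All sums in this step run over $\tau\in I$. Write $\EE_\tau=\EE[\,\cdot\mid\cN_\tau]$. On the event $\tau\in I$ we have $\cN_\tau\subseteq\cG_\tau$. Let $\bar\Sigma_\tau,\bar\bD_\tau,\bar\bX_\tau$ be the $\EE_\tau$-expectations of $\Sigma_\tau,\bD_\tau,\bX_\tau$. By Jensen's inequality, the relations \eqref{eq:DX} hold for these matrices, with the mean $\EE_\tau g_\tau$. Estimate \eqref{eq:H1} also holds for them.

We first record an auxiliary fact. Suppose that each scalar $\zeta_\tau$ is known after step $\tau$ in the filtration $\cN$. Then
\begin{equation}\label{eq:aux}
\EE\sum\zeta_\tau^2=o(n)\quad\Longrightarrow\quad\Big\|\sum\zeta_\tau g_\tau\Big\|+\Big\|\sum\EE_\tau[\zeta_\tau g_\tau]\Big\|=o_P(n).
\end{equation}
Indeed, the rows are distinct, so the first norm is at most $\|\bG\|(\sum\zeta_\tau^2)^{1/2}$. The difference of the two sums is a martingale. Its part with $\|g_\tau\|^2\le2n$ has second moment at most $2n\,\EE\sum\zeta_\tau^2$. The remaining part is negligible by Cauchy-Schwarz and the exponential tail of $\max_j\|g_j\|^2$.

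Choose integers $L\to\infty$ so slowly that $L^4=o(n)$ and $L^2\big(\EE\sum\KL(\nu_\tau)+m\log(2L^2+1)\big)=o(n^2)$. Let $\hat c_\tau$ be $c_\tau$ rounded toward zero to a multiple of $1/L$ if $|c_\tau|\le L$, and zero otherwise. By \eqref{eq:H2}, $\EE\sum(c_\tau-\hat c_\tau)^2=o(n)$.

Let $\bar g_\tau$ be the image of $g_\tau$ under the Knothe-Rosenblatt map of its conditional law given $(\cN_\tau,\hat c_\tau)$. Then $\bar g_\tau$ is standard Gaussian and independent of $(\cN_\tau,\hat c_\tau)$. Passing from $\cG_\tau$ to $\cN_\tau$ does not increase the expected relative entropy, and conditioning on $\hat c_\tau$ adds at most $\log(2L^2+1)$. So by \eqref{eq:tal}, the vectors $\delta_\tau=g_\tau-\bar g_\tau$ satisfy $L^2\,\EE\sum\|\delta_\tau\|^2=o(n^2)$.

If $e_\tau=\emptyset$, then $\EE_\tau g_\tau=0$. Hence $\EE_\tau[c_\tau g_\tau]=-\bar\Sigma_\tau w_\tau/\sqrt n$ in all cases, and
\begin{align*}
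\sum\Big(c_\tau g_\tau+\frac{w_\tau}{\sqrt n}-\hat c_\tau\bar g_\tau\Big)
={}&\sum(1-\EE_\tau)\big[(c_\tau-\hat c_\tau)g_\tau\big]+\sum(1-\EE_\tau)\big[\hat c_\tau\delta_\tau\big]\\
&+\frac1{\sqrt n}\sum\bar\bD_\tau w_\tau-\frac1{\sqrt n}\sum\bar\bX_\tau w_\tau .
\end{align*}
Each of the four terms has norm $o_P(n)$. For the first this is \eqref{eq:aux}. The second is a martingale with second moment $o(n^2)$. For the third, use $\|\bar\bD_\tau w_\tau\|^2\le w_\tau^\top\bar\bD_\tau w_\tau$, \eqref{eq:H1} and Cauchy-Schwarz. For the fourth, put $\zeta_\tau=\scp{g_\tau}{\bar\Sigma_\tau^{-1}\bar\bX_\tau w_\tau}/\sqrt n$. Then $\EE_\tau[\zeta_\tau g_\tau]=\bar\bX_\tau w_\tau/\sqrt n$. Since $0\preceq\bar\bX_\tau\preceq\bar\Sigma_\tau$, we have $\EE_\tau\zeta_\tau^2\le w_\tau^\top\bar\bX_\tau w_\tau/n$, so \eqref{eq:aux} applies. We conclude that
\[
\sum_{e\in\cP}d_{s,e}=\frac{\sqrt n}m\sum\hat c_\tau\bar g_\tau+o_P(\sqrt n).
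\]

Next, $\EE_\tau c_\tau^2=\one_{\{e_\tau=\emptyset\}}+w_\tau^\top\bar\Sigma_\tau w_\tau/n$. By \eqref{eq:H1}, \eqref{eq:H2} and $L^4=o(n)$, the quantity $\frac n{m^2}\sum\hat c_\tau^2$ has the form claimed for $V$. In particular it is below a constant $t_0$ with probability tending to one. We omit all terms from the first moment at which it would exceed $t_0$. With this convention put
\begin{equation}\label{eq:ideal}
\tilde d_\tau=\frac{\sqrt n}m\sum_{\tau'\in I,\ \tau'<\tau}\hat c_{\tau'}\bar g_{\tau'},\qquad V_\tau=\frac n{m^2}\sum_{\tau'\in I,\ \tau'<\tau}\hat c_{\tau'}^2 .
\end{equation}
Each increment of $\tilde d$ is an isotropic Gaussian whose variance is fixed before it is drawn. Interpolate by independent Brownian bridges and continue independently after the last step. This gives a Brownian motion $\beta$, independent of $\cN_0$, with $\tilde d_\tau=\beta(V_\tau)$. Let $V$ be the final value of $V_\tau$. Since the messages have norm $O(\sqrt n)$ and $\EE\|\beta(V)\|^8=O(n^4)$, convergence in probability implies \eqref{eq:BMapprox}.

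Finally, the martingale part of $\sum b_{j_\tau}c_\tau$ is $O_P(\sqrt n)$, and $\scp{\EE_\tau g_\tau}{w_\tau}^2\le w_\tau^\top\bar\bX_\tau w_\tau$. So \eqref{eq:H1} gives \eqref{eq:bc}.

\medskip\noindent\emph{Step 2: proof of \eqref{eq:H1} and \eqref{eq:H2}.}
If $e=\emptyset$, then $\nu_\tau$ is standard Gaussian and both estimates are immediate. This covers $s=1$. If $e$ contains a segment of the last sweep, then $I_{s,e}$ is empty. We exclude these two cases.

The vector $w_{s,e}$ is a sum of boundedly many terms $w=\sigma_t\odot d_{t,e'}$ with $(t,e')\to(s,e)$. It suffices to prove both estimates for one such term, with $\scp{a_{j_\tau}}w$ in place of $c_\tau$. Take the objects \eqref{eq:ideal} for segment $t$ and $\cP=\{e'\}$. Put $\tilde w_\tau=\sigma_t\odot\tilde d_\tau$. After segment $t$ this equals $\tilde w=\sigma_t\odot\beta(V)$.

Let $C=C_t(e)$. Every row $j\in C$ is read in segment $t$ or later, at the latest in the last sweep. Let $\tau_j$ be the first such read and $J=\{\tau_j:j\in C\}$. Then $I_{s,e}\subseteq J$, and $e_\tau=e$ for $\tau\in J$. Because $e\neq\emptyset$ and $e\cap e'=\emptyset$, we have two measurability properties.
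\begin{enumerate}
\item[(i)] No row read in a segment of $e$ belongs to $C_t(e')$. So all these rows, including those of $C$, are $\cN_0$-measurable.
\item[(ii)] For $\tau\in J$, the vector $\tilde w_\tau$ is $\cG_\tau$-measurable. Indeed, by Lemma~\ref{lm:posterior}(a), it is a function of $\Pi_{t-1}$, of the rows read in segment $t$ before step $\tau$, and of the rows read in the segments of $e'$. None of these rows is hidden in $\cG_\tau$.
\end{enumerate}

We first bound the deficit. For $\tau\in J$, the matrix $\bD_\tau$ is determined by $j_\tau$, the hidden set, and the data in Lemma~\ref{lm:posterior}(a). The hidden set lies in the group of $j_\tau$. By (i), $\bD_\tau$ therefore belongs to an $\cN_0$-measurable list of at most $m2^{\lceil m/N\rceil}=e^{o(n)}$ matrices. Apply Lemma~\ref{lm:BM}(a) to this list, multiplied on both sides by $\operatorname{diag}(\sigma_t)$. With Lemma~\ref{lm:posterior}(b) we get
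\begin{equation}\label{eq:deficit}
\EE\sum_{\tau\in J}\tilde w_\tau^\top\bD_\tau\tilde w_\tau\le2t_0\,\EE\sum_\tau\tr\bD_\tau+m\cdot o(n)=o(n^2).
\end{equation}

We next show that the excess balances the deficit. By (i), each $g_j$ with $j\in C$ is known at the start of the filtration $\cN$, and whether $j$ has been read is predictable in it. Optional stopping for the martingale \eqref{eq:ideal} gives
\[
\EE\sum_{j\in C}\Big(\scp{g_j}{\tilde w_{\tau_j}}^2-\|\tilde w_{\tau_j}\|^2\Big)
=\EE\sum_{j\in C}V_{\tau_j}\big(\|\sigma_t\odot g_j\|^2-\|\sigma_t\|^2\big).
\]
Let $\mathbf Y$ be the matrix with entries $g_{ji}^2-1$. The right side has absolute value at most $t_0\sqrt{mn}\,\EE\|\mathbf Y\|$. Since $\EE\tr(\mathbf Y\mathbf Y^\top)^2=O(n^3)$, this is $O(n^{7/4})$. By (ii), the left side equals $\EE\sum_{\tau\in J}\tilde w_\tau^\top(\bX_\tau-\bD_\tau)\tilde w_\tau$. Together with \eqref{eq:deficit}, this shows that
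\[
\EE\sum_{\tau\in J}\tilde w_\tau^\top(\bD_\tau+\bX_\tau)\tilde w_\tau=o(n^2).
\]
All terms are nonnegative, so we may restrict the sum to $I_{s,e}$, where $\tilde w_\tau=\tilde w$.

It remains to replace $\tilde w$ by $w$. For $\tau\in I_{s,e}$ the vector $\delta=w-\tilde w$ is $\cG_\tau$-measurable, and $\bD_\tau+\bX_\tau\preceq\Sigma_\tau+\bI$. By \eqref{eq:BMapprox} for segment $t$,
\[
\EE\sum_{\tau\in I_{s,e}}\delta^\top(\bD_\tau+\bX_\tau)\delta\le\EE\big[(\|\bG\|^2+m)\|\delta\|^2\big]=o(n^2).
\]
This proves \eqref{eq:H1}. Finally, (i) and Doob's inequality give $\EE\sum_{j\in C}\scp{a_j}{\tilde w}^4=O(n)$, while $\EE\|\bA\delta\|^2=o(n)$. These two bounds imply \eqref{eq:H2}.
\end{proof}

\begin{lemma}\label{lm:SE}
For every $s\le r$ the following statements hold.
\begin{enumerate}
\item[(a)] If $y$ is a function of $\Pi_{s-1}$ with $\|y\|\le1$, then $\scp y{\sigma_s\odot d_{s,e}}=o_P(\sqrt n)$.
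\item[(b)] For $t\le s$, $\frac1n\scp{\sigma_s\odot d_{s,e}}{\sigma_t\odot d_{t,e'}}=\phi'(q_{s-1})\theta_{s,e}\one_{\{(t,e')=(s,e)\}}+o_P(1)$.
\item[(c)] The empirical law of $(\xi^1_i,\dots,\xi^s_i)$, $i\in[n]$, is $o_P(1)$-close in $W_2$ to the law of $(B(q_1),\dots,B(q_s))$. Here $B$ is a scalar Brownian motion and the $q_t$ are treated as fixed.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction. Part (b) for earlier segments determines $\|w_{s,e}\|^2/n$ and shows that $V=\sum_{e\in\cP}\theta_{s,e}+o_P(1)$ in Lemma~\ref{lm:gauss}. Part (c) for $s-1$ gives $\|\sigma_s\|^2/n=\phi'(q_{s-1})+o_P(1)$. Now Lemma~\ref{lm:BM}(b) yields (a), and hence (b) for $t<s$. Applied with $\cP=\{e\}$, $\{e'\}$ and $\{e,e'\}$, it yields (b) for $t=s$ by polarization. Lemma~\ref{lm:BM}(c), with $\cP$ the set of all patterns, yields (c).
\end{proof}

\subsection{The optimal error}
We now check that the appended sweeps lead to $\hat x$.

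\begin{lemma}\label{lm:limit}
Let $k\ge0$ and $\varepsilon>0$. There is $k'$ such that the following holds for all sufficiently large $M$ and all $s_0\le\lceil kM\rceil$. With probability tending to one, $\|x^r-\hat x\|\le\varepsilon\sqrt n$ and $\phi(v)-\varepsilon\le\psi_r\le\phi(v)$.
\end{lemma}
\begin{proof}
By \eqref{eq:rec}, a sweep starting after segment $s$ gives $q_{s+M}\ge\Phi(q_s)-\epsilon_M$. Thus
\[
v-q_r\le\Delta:=\rho^{k'}v+\epsilon_M/(1-\rho).
\]
We can make $\Delta$ arbitrarily small by choosing first $k'$ and then $M$. Lemma~\ref{lm:schedule} then gives the claim on $\psi_r$. Below, $\omega$ denotes any quantity bounded in absolute value by $o_P(1)$ plus a function of $\Delta$ that tends to zero with $\Delta$ and depends only on $\alpha$ and $f_0$. Write $\xi=\xi^r$.

The sum $\sum_su'(q_{s-1},B(q_{s-1}))(B(q_s)-B(q_{s-1}))$ has second moment $\psi_r$. By Gaussian integration by parts, its covariance with $u(q_r,B(q_r))$ is also $\psi_r$. So its mean squared distance from $u(q_r,B(q_r))$ is $\phi(q_r)-\psi_r\le\Delta$. Also $|u(q_r,\cdot)-p|\le\sqrt\Delta$. Lemma~\ref{lm:SE}(c) therefore gives
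\begin{equation}\label{eq:xp}
\|x^r-p(\xi)\|=\omega\sqrt n .
\end{equation}

Let $\bar x=\frac1m\sum_\tau w_\tau=\sum_{t,e}\eta_{t,e}\,\sigma_t\odot d_{t,e}$, where $\eta_{t,e}\in[0,1]$ is the fraction of rows that receive $d_{t,e}$. Summing the definition of $\theta$ gives $\alpha q_r=1+\sum_{t,e}\eta_{t,e}\phi'(q_{t-1})\theta_{t,e}$. By Lemma~\ref{lm:SE}(b),
\begin{equation}\label{eq:xbar}
\tfrac1n\|x^r-\bar x\|^2\le\psi_r+1-\alpha q_r+o_P(1)\le\alpha(v-q_r)+o_P(1)=\omega .
\end{equation}

Define $y\in\RR^m$ by $y_j=\frac n{\mu m}\sum_{\tau:j_\tau=j}c_\tau$. By \eqref{eq:msg}, $\bA^\top y=(\xi-\bar x)/\mu+o_P(1)$. By \eqref{eq:xp} and \eqref{eq:xbar}, this is within $\omega\sqrt n$ of $x^*=(\xi-p(\xi))/\mu\in\partial f(p(\xi))$. Each row is read exactly once with the empty pattern, so \eqref{eq:bc} gives $b^\top y=n/\mu+o_P(n)$. Put $F=\EE f_0(p(\sqrt vZ))$. Fenchel's equality, Lemma~\ref{lm:SE}(c) and \eqref{eq:fix} give
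\[
f^*(x^*)=\scp{x^*}{p(\xi)}-f(p(\xi))=n(1/\mu-F+\omega).
\]
Since $\nabla f^*$ is $1$-Lipschitz and $\nabla f^*(x^*)=p(\xi)$, we obtain
\begin{equation}\label{eq:dualval}
\Psi(y)=n(-F+\omega),\qquad\|\nabla f^*(\bA^\top y)-p(\xi)\|=\omega\sqrt n .
\end{equation}

We claim that $\hat\Psi\ge-nF-o_P(n)$. Comparison with the minimum norm solution gives $\|\hat x\|\le C\sqrt n$ with probability tending to one, for a constant $C$. A dual solution satisfies $\bA^\top\hat y\in\partial f(\hat x)$, so $\|\hat y\|\le R\sqrt n$ for a constant $R$, which we take larger than $\sqrt v$. Apply \eqref{eq:gordon} to $y^\top\bA x-f(x)-b^\top y$ on the balls of radius $R\sqrt n$. In the comparison problem choose $x=p(\sqrt v\,h)$. For each $y$ in the ball, the resulting value is at least
\[
\|y\|\Big(\frac{\scp hx}{\sqrt n}-\Big\|\frac{\|x\|}{\sqrt n}h'-b\Big\|\Big)-f(x).
\]
By \eqref{eq:fix}, both terms in the bracket equal $\alpha\sqrt{vn}+o_P(\sqrt n)$. Moreover $f(x)=nF+o_P(n)$. This proves the claim.

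Now \eqref{eq:gap} and \eqref{eq:dualval} give $\|p(\xi)-\hat x\|=\omega\sqrt n$, and \eqref{eq:xp} completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and fix $k\ge0$ and $\varepsilon>0$. Then $\|\hat x\|^2/n\to\cE(0)$ in probability. Each of the following error bounds holds with probability tending to one as $n\to\infty$.
\begin{enumerate}
\item[(a)] Every sequence of row-action methods with $o(n^2)$ bits and at most $km$ reads satisfies
\[
\tfrac1n\|x^{\rm out}-\hat x\|^2\ge\cE(k)-\varepsilon .
\]
\item[(b)] If in addition the indices $j_\tau$ are determined by the seed and are independent and uniform on $[m]$, then $\frac1n\|x^{\rm out}-\hat x\|^2\ge\tilde\cE(k)-\varepsilon$.
\item[(c)] Let $M$ be a sufficiently large constant and $s_0=(\lfloor kM\rfloor-1)_+$. Then $s_0$ iterations of Algorithm~\ref{alg} use $O(n\log n)$ bits and at most $km$ reads, and
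\[
\tfrac1n\|x^{s_0}-\hat x\|^2\le\cE(k)+\varepsilon .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The limit of $\|\hat x\|^2/n$ follows from Lemmas~\ref{lm:SE}(b) and~\ref{lm:limit}. The preceding lemmas hold for every sequence of deterministic methods, so their error terms are uniform over methods with a given memory bound. We may therefore condition on the seed.

(a) Take $s_0=\lceil kM\rceil$. The vector $x^{\rm out}-x^{s_0}$ is a function of $\Pi_{s_0}$. By Lemma~\ref{lm:SE}(a), its inner product with $x^r-x^{s_0}$ is $o_P(\sqrt n)\|x^{\rm out}-x^{s_0}\|$. Hence, by Lemma~\ref{lm:SE}(b),
\begin{equation}\label{eq:final}
\tfrac1n\|x^{\rm out}-x^r\|^2\ge\tfrac1n\|x^r-x^{s_0}\|^2-o_P(1)=\psi_r-\psi_{s_0}-o_P(1).
\end{equation}
Lemma~\ref{lm:schedule} gives $\psi_{s_0}\le\phi(q_{s_0})\le\phi(Q(k+2/M))$ for large $n$. Apply Lemma~\ref{lm:limit} with a sufficiently small tolerance and take $M$ large.

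(b) Let the first $s_0$ segments consist of $\ell$ uniform draws each. For $t\le s\le s_0$, the fraction of rows with $L_s(j)=t$ converges in probability to $\int_{(t-1)/M}^{t/M}e^{z-s/M}\,dz$. By \eqref{eq:rec}, \eqref{eq:delay} and induction, $q_s\le\tilde Q(s/M)+o_P(1)$. We conclude from \eqref{eq:final} as before.

(c) Take the blocks of the algorithm as segments. By \eqref{eq:rec} and \eqref{eq:delay}, for $s\le s_0$,
\[
q_s\ge\frac1M\sum_{t}\Phi(q_{t-1})-\epsilon_M-o(1),\qquad
Q\Big(\frac sM\Big)\le\frac1M\sum_t\Phi\Big(Q\Big(\frac{t-1}M\Big)\Big)+\frac vM,
\]
where both sums run over $(s-M)_+<t\le s$. Since $\Phi$ is increasing and $\rho$-Lipschitz, it follows that $q_{s_0}\ge Q(s_0/M)-(\epsilon_M+v/M+o(1))/(1-\rho)$. By Lemma~\ref{lm:SE}(b), $\frac1n\|x^r-x^{s_0}\|^2=\psi_r-\psi_{s_0}+o_P(1)$. Lemmas~\ref{lm:schedule} and~\ref{lm:limit} now give the claim for large $M$.
\end{proof}

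\section{Examples}\label{sec:examples}
\subsection{Minimum norm solutions}
For $f_0(t)=t^2/2$ we have $p(\xi)=\alpha\xi$, $v=1/(\alpha-\alpha^2)$, $\phi(q)=\alpha^2q$ and $\rho=\alpha$. Solving \eqref{eq:delay} gives
\[
\frac{\cE(k)}{\cE(0)}=\frac{1-(1-\alpha)e^{\alpha k}}\alpha\quad(0\le k\le1),\qquad\frac{\tilde\cE(k)}{\cE(0)}=e^{-(1-\alpha)k}\quad(k\ge0).
\]
The ratio $\max_j\|a_j\|/\sigma_{\min}(\bA)$ converges in probability to $\kappa=1/(1-\sqrt\alpha)$.

\begin{corollary}\label{cor:min}
Let Assumption~\ref{ass} hold with $f=\frac12\|\cdot\|^2$, and fix $\alpha\in[\frac12,1)$, $\varepsilon\in(0,1)$ and $k$. Suppose that methods with $o(n^2)$ bits and at most $km$ reads achieve $\|x^{\rm out}-\hat x\|^2\le\varepsilon\|\hat x\|^2$ with probability bounded away from zero. Then
\[
k\ge\frac\kappa8\log\frac1\varepsilon-1 .
\]
\end{corollary}
\begin{proof}
Let $y=v-Q$, extended by $v/\alpha$ on $[-1,0)$. Then $y(t)=\alpha\int_{t-1}^ty$ for $t\ge0$. The function $ve^{-\Lambda(t+1)}$ solves the same equation and is smaller on $[-1,0]$, so it stays smaller. Hence $\cE(k)/\cE(0)\ge e^{-\Lambda(k+1)}$. Since $(e^\Lambda-1)/\Lambda\ge1+\Lambda/2$, we have $\Lambda\le2(1-\alpha)/\alpha\le8/\kappa$. Apply Theorem~\ref{thm:main}(a).
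\end{proof}

\begin{remark}
With single rows, the estimate in \cite[Section 4.1]{TNL} shows that $T$ accelerated steps multiply the expected squared error by at most $4m^2(1+\kappa^2+o(1))/(T-1+2m)^2$. Restarting every $O(m\kappa)$ steps therefore gives $O(m\kappa\log(1/\varepsilon))$ reads for $\varepsilon\le\frac12$, in exact arithmetic and with $O(n)$ stored numbers. By Corollary~\ref{cor:min}, no method in Definition~\ref{def:method} with $o(n^2)$ bits improves this order. In contrast, $m$ reads suffice with $O(n^2\log n)$ bits.

The gap persists for least squares. Append the $n$ equations $\delta x_i=0$, for a small constant $\delta$. This gives fewer than $2n$ examples, whose unique least squares solution is within $O(\delta^2)\|\hat x\|$ of $\hat x$.
\end{remark}

\subsection{Sparse solutions}
For $f_0(t)=\lambda|t|+t^2/2$ we have $p=S_{\mu\lambda}/(1+\mu)$, where $S$ is the soft shrinkage operator. The proof of Lemma~\ref{lm:limit} shows that the empirical law of the entries of $\hat x$ converges to the law of $p(\sqrt vZ)$. Let $\varsigma=\Pr[p(\sqrt vZ)\ne0]$.

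\begin{corollary}\label{cor:sparse}
Let Assumption~\ref{ass} hold with $f=\lambda\|\cdot\|_1+\frac12\|\cdot\|^2$ and $\lambda>0$. The optimal exponent $\Lambda=-\lim_{k\to\infty}\frac1k\log\cE(k)$ satisfies
\[
\frac{e^\Lambda-1}\Lambda=\frac\varsigma\alpha,\qquad\Lambda\le\frac4{\alpha^{3/2}\lambda}.
\]
\end{corollary}
\begin{proof}
Here $p'\in\{0,1/(1+\mu)\}$, so $1/\rho=1+\mu=\varsigma/\alpha$, and $\Lambda\le2\mu$. Let $\xi=\sqrt vZ$. The second equation in \eqref{eq:fix} gives $\mu\lambda\,\EE|p(\xi)|\le1$. Since $|p(\xi)|\le|\xi|$, Cauchy-Schwarz gives
\[
\alpha^2v^2=(\EE\,\xi p(\xi))^2\le\EE|p(\xi)|\,\EE|\xi|^3\le2v^{3/2}\,\EE|p(\xi)| .
\]
As $v\ge1/\alpha$, we get $\EE|p(\xi)|\ge\alpha^{3/2}/2$, and hence $\mu\le2\alpha^{-3/2}/\lambda$.
\end{proof}
So the best rate is set by the number of nonzero entries per equation in the limiting law. For these right-hand sides, the slowdown with growing $\lambda$ is a property of the problem.

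\begin{remark}
For every objective in Assumption~\ref{ass}, $\rho=\Lambda/(e^\Lambda-1)\ge1-\Lambda/2$. By Lemma~\ref{lm:scalar}(c) and Theorem~\ref{thm:main}(b), the exponent of any method with independent uniform sampling is therefore at most half the optimal one. This includes RARBK with single rows.
\end{remark}

\section{Conclusions}\label{sec:concl}
For underdetermined Gaussian systems with a fixed sign vector as right-hand side, and for the separable objectives of Assumption~\ref{ass}, we have found the optimal error of row-action methods with subquadratic memory after any fixed number of epochs. Cyclic sweeps approach it with nearly linear memory. For minimum norm solutions, the accelerated bound of \cite{TNL} has the right order.

The proof gives no useful bound on how large $n$ must be, and it does not cover a number of epochs that grows polynomially in $n$. It also needs $b$ to be independent of $\bA$. Right-hand sides generated from a planted sparse vector, and consistent overdetermined systems, remain open.

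\begin{thebibliography}{99}\small
\bibitem{Ajtai} M. Ajtai. A non-linear time lower bound for Boolean branching programs. \emph{Theory Comput.} 1, 2005.
\bibitem{AS} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{BM} M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{BSSV} P. Beame, M. Saks, X. Sun and E. Vee. Time-space trade-off lower bounds for randomized computation of decision problems. \emph{J. ACM} 50, 2003.
\bibitem{CMW} M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. \emph{COLT}, 2020.
\bibitem{CR} A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. \emph{SIAM J. Comput.} 41, 2012.
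\bibitem{DKS} Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. \emph{COLT}, 2019.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{Gor} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\RR^n$. \emph{Geometric Aspects of Functional Analysis}, 1988.
\bibitem{MKTZ} A. Manoel, F. Krzakala, E. Tramel and L. Zdeborov\'a. Swept approximate message passing for sparse estimation. \emph{ICML}, 2015.
\bibitem{Mon} A. Montanari. Optimization of the Sherrington-Kirkpatrick Hamiltonian. \emph{FOCS}, 2019.
\bibitem{NW} N. Nisan and A. Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.} 22, 1993.
\bibitem{OAI} OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.
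\bibitem{PTW} R. Panigrahy, K. Talwar and U. Wieder. Lower bounds on near neighbor search via metric expansion. \emph{FOCS}, 2010.
\bibitem{SL} F. Sch\"opfer and D. A. Lorenz. Linear convergence of the randomized sparse Kaczmarz method. \emph{Math. Program.} 173, 2019.
\bibitem{Sh} O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
\bibitem{SSV} V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. \emph{STOC}, 2019. arXiv:1904.08544.
\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15, 2009.
\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
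\bibitem{TNL} L. Tondji, I. Necoara and D. A. Lorenz. Acceleration and restart for the randomized Bregman-Kaczmarz method. arXiv:2310.17338, 2023.
\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{YZWZ} Z. Yuan, L. Zhang, H. Wang and H. Zhang. Adaptively sketched Bregman projection methods for linear systems. arXiv:2112.14456.
\end{thebibliography}
\end{document}
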